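\documentclass[a4paper,10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}{Definition}
\newcommand{\Prob}{\mathcal{P}}
\newcommand{\Shift}{\mathrm{Shift}}

\title{A Short Proof of the Utility Guarantees for Selfish Users\\ with Randomly Sampled Files}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study a group of $m\ge 2$ users, each of whom downloads each of $n$ files independently with a fixed probability $p\in(0,1)$. Two users may then pool their files, provided that both gain by it. A user is satisfied on collecting every file present in the group. Pananjady, Bagaria and Vaze gave approximation ratios for the number of satisfied users when $m$ is logarithmic, linear or polynomial in $n$, and stated that half the users can be satisfied when $m=e^{o(n)}$. We derive all four guarantees from one short induction and Markov's inequality. The proof uses a classical gossip pattern that is fixed before the downloads are seen. It also gives more: for any fixed $\epsilon>0$ and any $m\ge2$, with high probability as $n\to\infty$, this pattern has approximation ratio $1+\epsilon$ and satisfies at least two thirds of the users.
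\end{abstract}

\section{Introduction}\label{sec:intro}
Suppose that $m$ users of a peer-to-peer network all want the same $n$ files. Downloads from the server are expensive and local transfers are cheap, so each user fetches some of the files and hopes to trade for the rest. To rule out free riders, Aggarwal, Kuri and Vaze \cite{AKV} introduced the \emph{give-and-take} criterion: a trade is allowed only when each party has a file that the other lacks. The difficulty is that a user who has collected everything stops trading, and is of no further help to anyone.

The objective in \cite{AKV} is the total number of files held, and \cite{AK} treats a decentralized version. Our objective is that of Pananjady, Bagaria and Vaze \cite{PBV}: the number of \emph{satisfied} users, who end up with every file present in the group. As in \cite{PBV}, each user starts with each file independently with probability $p$. This probability is either a given constant (\emph{a-priori}) or selected in view of $m$ and $n$ (\emph{a-posteriori}). Approximation ratio $\rho$ means satisfying more than $1/\rho$ times as many users as the best schedule does. The main result of \cite{PBV} consists of four guarantees, each holding with high probability as $n\to\infty$, where $\epsilon>0$ is arbitrary.
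\begin{itemize}
\item[(A)] For $m=O(\log n)$, ratio $2$ is attainable in polynomial time with $p$ chosen a-posteriori.
\item[(B)] For $m=O(n)$, the attainable ratio is $2$ a-priori and $1+\epsilon$ a-posteriori.
\item[(C)] For $m=O(n^z)$ with $z>1$, it is $1+z$ a-priori and $\frac{1+z}{2}+\epsilon$ a-posteriori.
\item[(D)] For $m=O(e^{o(n)})$ and fixed $p<1/2$, some schedule satisfies at least half the users.
\end{itemize}

The argument in \cite{PBV} is the only earlier one that we know. Its TreeSplit algorithm merges disjoint groups along a binary tree, and so needs the number of users to be a power of two. Other sizes are handled by a pruning procedure together with the Polygon algorithm of \cite{AKV}. A partitioning stage is added for (B) and (C), and (D) is approached through a separate study of groups that cannot be split.

We keep one central idea of \cite{PBV}: build up groups of $\Theta(\log n)$ users by merging halves, so that a whole group has every file while its halves do not. Our two elementary probability estimates are also variants of ones used there. Two changes make everything else unnecessary. First, the halves are \emph{overlapping} arcs of a circle, so no size has to be a power of two and the users need not be pruned or partitioned into separate trees. Second, we bound the failure probability of \emph{one} user, instead of asking all groups to succeed together. This bound does not involve $m$, so the regimes need no separate treatment.

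The meeting pattern itself is not new. It is Kn\"odel's gossip scheme \cite{Kn,FR}, stopped early, with shifts obtained by halving and rounding up as in the circulant algorithms of Tr\"aff \cite{Tr}. Covering an interval by two overlapping ones is familiar from range-minimum queries \cite{BF}. The closest earlier circular schedule under give-and-take is the Polygon algorithm, which requires each participant to own a file that no other participant has. We use no result from these papers.

For any fixed $p\in(0,1)$ and $\epsilon>0$, we prove that the following hold with high probability as $n\to\infty$. Together they imply (A)--(D).
\begin{itemize}
\item For $2\le m\le n^{1/4}$, our schedule satisfies $2\lfloor m/2\rfloor$ users, which is optimal.
\item For $m>n^{1/4}$, with no upper limit on $m$, it satisfies more than $(1-2n^{-1/4})m$ users.
\item Hence, for any $m\ge2$, it has approximation ratio $1+\epsilon$ and satisfies at least $2m/3$ users.
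\end{itemize}

\section{Preliminaries}
\subsection{Notation}
\begin{enumerate}
\item $T$: the \emph{complete universe}, consisting of the $n\ge2$ files on the server.
\item $U$: the set of $m\ge2$ users. A \emph{group} is a subset of $U$.
\item $C_u$: the files that user $u$ holds at the start.
\item $F_G=\bigcup_{u\in G}C_u$: the files that group $G$ holds \emph{at the start}.
\item $F=F_U$: the \emph{achievable universe}.
\end{enumerate}
Logarithms are natural unless a base is shown. ``With high probability'' means with probability tending to $1$ as $n\to\infty$.

\subsection{Problem Definition}
\begin{definition}[Random Sampling \cite{PBV}]
The $mn$ events $\{f\in C_u\}$, for $f\in T$ and $u\in U$, are independent, and each has probability $p\in(0,1)$. We write $q=1-p$.
\end{definition}

\begin{definition}[GT Criterion and Exchange \cite{AKV}]
Two users may exchange when their current sets of files are \emph{incomparable}, that is, when neither set contains the other. The exchange leaves both with the union of the two sets.
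\end{definition}

A \emph{schedule} is a sequence of permitted exchanges, and $U_{sat}$ is the set of users who hold $F$ at its end. The problem is
\begin{equation}\label{obj}
\text{maximize } |U_{sat}| \text{ over all schedules.}
\end{equation}
It makes no difference whether schedules must run until no exchange remains. Any schedule can be so completed with at most $mn/2$ further exchanges, and these take nothing away from anyone.

When we say that two users \emph{meet}, we mean that they exchange if the GT criterion allows it, and otherwise do nothing. Any list of meetings therefore yields a schedule.

\section{Recursive Algorithm}\label{sec:alg}
Let $h=\lfloor m/2\rfloor$. Name $2h$ of the users $x_i$ and $y_i$, with the index $i$ taken modulo $h$, and call $P_i=\{x_i,y_i\}$ a \emph{cell}. If $m$ is odd, call the remaining user $s$ and add $s$ to the cell $P_0$. For $\ell\ge1$, define the \emph{window}
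\[
W(i,\ell)=P_i\cup P_{i+1}\cup\dots\cup P_{i+\ell-1}.
\]
It consists of $\min(\ell,h)$ distinct cells, and equals $U$ when $\ell\ge h$. The algorithm is as follows.
\begin{itemize}
\item $\Shift(1)$: if $m$ is odd, $s$ meets $x_0$. Then $x_i$ meets $y_i$, for every $i$.
\item $\Shift(\ell)$, for $\ell\ge2$: run $\Shift(\lceil\ell/2\rceil)$. Then $x_i$ meets $y_{i+\ell-1}$, for every $i$.
\end{itemize}
For example, in $\Shift(5)$ user $x_i$ meets $y_i,y_{i+1},y_{i+2},y_{i+4}$ in turn. Apart from the meeting of $s$, there are $1+\lceil\log_2\ell\rceil$ rounds, each a perfect matching between the $x$'s and the $y$'s.

We first check that small groups have something to offer each other, and then follow the recursion.

\begin{lemma}\label{lem:gt}
Let $A$ and $B$ be fixed groups of at most $k$ users each, neither containing the other. Then $F_A$ and $F_B$ are incomparable, except with probability at most $2\exp(-npq^k)$.
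\end{lemma}
\begin{proof}
Take $u\in A\setminus B$. Each file, independently, lies in $C_u\setminus F_B$ with probability $pq^{|B|}\ge pq^k$. Hence $\Prob(F_A\subseteq F_B)\le(1-pq^k)^n\le\exp(-npq^k)$. The other inclusion is symmetric.
\end{proof}

\begin{lemma}\label{lem:window}
Let $\delta_\ell=2\exp(-npq^{\ell+2})$. For each $\ell\ge1$ and each $i$, except with probability at most $2\ell^2\delta_\ell$, both $x_i$ and $y_{i+\ell-1}$ hold exactly $F_{W(i,\ell)}$ after $\Shift(\ell)$.
\end{lemma}
\begin{proof}
We use induction on $\ell$. For $\ell=1$, apply Lemma~\ref{lem:gt} to the groups $P_i\setminus\{y_i\}$ and $\{y_i\}$, and also to $\{s\}$ and $\{x_0\}$ if $s\in P_i$. Except with probability at most $2\delta_1$, every meeting in the cell is an exchange, and $x_i$ and $y_i$ end with $F_{P_i}$.

For $\ell\ge2$, put
\[
a=\lceil\ell/2\rceil,\qquad A=W(i,a),\qquad B=W(i+\ell-a,a).
\]
Then $A\cup B=W(i,\ell)$, because $a\le\ell\le2a$. Apply the induction hypothesis at the indices $i$ and $i+\ell-a$. Except with probability at most $4a^2\delta_a$, user $x_i$ enters the last round holding $F_A$, and $y_{i+\ell-1}$ enters it holding $F_B$.

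If $A=B$, both users already hold $F_{A\cup B}$, and their meeting changes nothing. If $A\ne B$, then neither group contains the other, since they consist of equally many cells. Each has at most $2a+1\le\ell+2$ users. By Lemma~\ref{lem:gt}, $F_A$ and $F_B$ are incomparable except with probability at most $\delta_\ell$, and the meeting then gives both users $F_{A\cup B}$.

Finally, $\delta_a\le\delta_\ell$, and $a\le2\ell/3$ gives $4a^2<2\ell^2$. By the union bound, the total failure probability is at most $(4a^2+1)\delta_\ell\le2\ell^2\delta_\ell$.
\end{proof}

\subsection{Approximation ratio of $1+\epsilon$ for any $m\ge2$, $n\to\infty$}
It remains to choose the window length. We take
\[
L=\left\lceil\frac{2\log n}{3\log(1/q)}\right\rceil,
\qquad\text{so that}\qquad qn^{-2/3}<q^L\le n^{-2/3}.
\]
For fixed $p$, $\Shift(L)$ has $O(m\log\log n)$ meetings, each taking time $O(n)$. The next theorem also lets $p$ vary with $n$. Its hypothesis holds for any fixed $p\in(0,1)$ once $n$ is large.

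\begin{theorem}\label{thm:main}
Let $m=m(n)\ge2$ be arbitrary, and suppose that $pq^3\ge n^{-1/4}$ for all large $n$. Under Random Sampling, the following hold with high probability.
\begin{enumerate}
\item[(i)] If $m>n^{1/4}$, then $\Shift(L)$ satisfies more than $(1-2n^{-1/4})m$ users.
\item[(ii)] If $m\le n^{1/4}$, then $\Shift(L)$ satisfies $2\lfloor m/2\rfloor$ users, and no schedule satisfies more.
\end{enumerate}
\end{theorem}
\begin{proof}
Fix a user other than $s$. This user is $x_i$ or $y_{i+L-1}$ for some $i$, and by Lemma~\ref{lem:window} ends with $F_{W(i,L)}$, except with probability at most $2L^2\delta_L$. If $L\ge h$, that set is $F$. If $L<h$, the window has at least $2L$ users, so it lacks some file of $T$ with probability at most $nq^{2L}\le n^{-1/3}$. In either case, for large $n$,
\begin{equation}\label{oneuser}
\Prob(\text{the user is not satisfied})\le n^{-1/3}+4L^2\exp(-pq^3n^{1/3})\le2n^{-1/3}.
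\end{equation}
The last step uses $pq^3n^{1/3}\ge n^{1/12}$ and $L\le1+n^{1/4}\log n$, the latter because $\log(1/q)\ge p\ge n^{-1/4}$.

Let $Z$ be the number of unsatisfied users other than $s$. By \eqref{oneuser} and Markov's inequality,
\[
Z<mn^{-1/4}\quad\text{with probability at least } 1-2n^{-1/12}.
\]
On this event, if $m>n^{1/4}$, then $|U_{sat}|\ge m-1-Z>(1-2n^{-1/4})m$, which is (i). If $m\le n^{1/4}$, then $Z=0$, so all $2h$ users $x_i,y_i$ are satisfied.

Optimality in (ii) comes from the parity obstruction for odd $m$, which is noted in \cite{AKV}. Apply Lemma~\ref{lem:gt} to each user and one other. The probability that somebody starts with $F$ is then at most $2me^{-npq}\le2n^{1/4}\exp(-n^{3/4})$. If nobody does, users become satisfied two at a time, because a holder of $F$ cannot exchange and an exchange leaves both parties with the same set. Thus $|U_{sat}|$ is even for every schedule, and so is at most $2h$.
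\end{proof}

\subsection{The four regimes, and a schedule that satisfies half the users}
\begin{corollary}\label{cor:all}
Fix $p\in(0,1)$ and $\epsilon>0$, and let $m=m(n)\ge2$ be arbitrary. With high probability, $\Shift(L)$ has approximation ratio $1+\epsilon$ for \eqref{obj} and satisfies at least $2m/3$ users. If $nq^m\to0$, then with high probability the satisfied users hold the complete universe $T$. In particular, (A)--(D) hold.
\end{corollary}
\begin{proof}
The first assertion follows from Theorem~\ref{thm:main}, since the optimum is at most $m$ and $2\lfloor m/2\rfloor\ge2m/3$. The second follows from $\Prob(F\ne T)\le nq^m$. Each ratio in (A)--(C) is a constant greater than $1$, and a fixed $p$ is an admissible a-posteriori choice. Statement (D) asks for only $m/2$ users.
\end{proof}

The detailed forms of (A)--(C) in \cite{PBV} deliver $T$ itself. They concern $m=c\log n$ with $-2/c<\log q<-1/c$, and $m=\alpha n^z$ with $z\ge1$. In these cases $nq^m\to0$, so Corollary~\ref{cor:all} delivers $T$ too. For $m=c\log n$, \cite{PBV} also satisfies all users when $m$ is a power of two. Theorem~\ref{thm:main}(ii) does so whenever $m$ is even.

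One intermediate statement of \cite{PBV} is deliberately not reproved. There, (D) is deduced from the claim that, with high probability, every group in the tree can be divided into halves with incomparable sets of files. Read literally, that claim fails at the root when $p$ is fixed and $m/\log n\to\infty$. Such a division of $U$ requires two distinct files with no common holder, and these exist with probability at most $n^2(1-p^2)^m\to0$. Corollary~\ref{cor:all} shows that (D) is true nonetheless, and supplies the schedule.

\section{Conclusions and Future Work}
Under Random Sampling with fixed $p$, a single list of meetings is asymptotically optimal with high probability as $n\to\infty$, whatever the number $m\ge2$ of users. The list depends only on $m$, $n$ and $p$, and its analysis involves only the $O(\log n)$ users in one window. We proved exact optimality only for $m\le n^{1/4}$, and did not try to optimize this exponent. It would be interesting to know whether a schedule that inspects the downloads can satisfy $2\lfloor m/2\rfloor$ users throughout the range $m=e^{o(n)}$.

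\begin{thebibliography}{9}
\bibitem{AKV} S.~Aggarwal, J.~Kuri and R.~Vaze, ``Social optimum in social groups with give-and-take criterion,'' arXiv:1308.1911, 2013.
\bibitem{AK} S.~Aggarwal and J.~Kuri, ``Strategies for utility maximization in social groups with preferential exploration,'' arXiv:1409.3225, 2014.
\bibitem{PBV} A.~Pananjady, V.~K.~Bagaria and R.~Vaze, ``Maximizing utility among selfish users in social groups,'' arXiv:1309.7935, 2013.
\bibitem{Kn} W.~Kn\"odel, ``New gossips and telephones,'' \emph{Discrete Mathematics}, vol.~13, p.~95, 1975.
\bibitem{FR} G.~Fertin and A.~Raspaud, ``A survey on Kn\"odel graphs,'' \emph{Discrete Applied Mathematics}, vol.~137, pp.~173--195, 2004.
\bibitem{Tr} J.~L.~Tr\"aff, ``Optimal, non-pipelined reduce-scatter and allreduce algorithms,'' arXiv:2410.14234, 2024.
\bibitem{BF} M.~A.~Bender and M.~Farach-Colton, ``The LCA problem revisited,'' in \emph{Proc.\ LATIN 2000}, LNCS 1776, pp.~88--94, 2000.
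\end{thebibliography}
\end{document}
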